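# BASIS PURSUIT IN INCOHERENT DICTIONARIES WHEN THE SUPPORT IS CHOSEN AFTER THE PHASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for basis pursuit beyond sparsity $1/\mu$, in a dictionary of coherence $\mu$, usually randomize the support or draw the phases after the support is fixed. This paper reverses the order: a phase pattern is drawn once, and the support and magnitudes are then chosen with knowledge of it. For any $d\times N$ dictionary with $N\ge 2d$ and i.i.d. uniform complex phases, we prove that, with high probability, basis pursuit has relative $\ell_1$ error $O(\mu\sqrt m\log(eN/m))$ on all $m$-sparse vectors with these phases. Linearly dependent supports are included. The error need not vanish, and the bound is false for real signs. For a pair of orthonormal bases and vectors supported in the first, recovery is exact with high probability on all supports when $\mu^2m\log d\,\log(ed/m)$ is below a constant. For spikes and Walsh functions, the resulting sparsity $d/(\log d\log\log d)$ has the optimal order for random patterns.

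***Index Terms*—** basis pursuit, incoherent dictionary, random phases, uniform recovery, square-root bottleneck

## 1. INTRODUCTION

Suppose a sparse vector $x\in\mathbb C^N$ is observed through $y=\Phi x$, where $\Phi\in\mathbb C^{d\times N}$ is a fixed dictionary of coherence $\mu$. *Basis pursuit* [1] estimates $x$ by solving

$$\min_{\tilde x\in\mathbb C^N}\|\tilde x\|_1\quad\text{subject to}\quad y=\Phi\tilde x.\tag{P1}$$

**Background:** For worst-case signals, coherence guarantees recovery only up to sparsity of order $1/\mu$, as Dirac combs show [2]. Candès and Romberg [3] and Tropp [4] reached nearly $1/\mu^2$ with random supports and random phases. Li, Oymak and Hassibi [5] showed that the phases may instead be read from a fixed pattern $\beta\in\mathbb C^N$, provided that the random support is independent of $\beta$. In their model, every pattern is good for most supports. We ask the opposite question: *can one pattern be good for every support?*

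**Contributions:** We draw $\beta$ at random and then let an adversary choose the support and the magnitudes.

Theorem 6.1 treats any dictionary with $N\ge2d$ and uniform complex phases. With high probability, all $m$-sparse vectors with phases $\beta$ are recovered with relative $\ell_1$ error $O(\mu\sqrt m\log(eN/m))$. For spikes and sines, this is $O(\sqrt\delta\log(2e/\delta))$ on *every* support of size $\delta d$. Real signs cannot achieve this (Proposition 6.4).

Theorem 6.2 treats a pair of orthonormal bases and vectors supported in the first. Recovery is then exact on all supports, for random signs as well as phases, when $\mu^2m\log d\,\log(ed/m)$ is small.

Theorem 6.3 gives lower bounds for random patterns in the dictionary of spikes and Walsh functions, with $d$ a power of four. The sparsity in Theorem 6.2 has the optimal order. The error in Theorem 6.1 has the optimal order at $m=2\sqrt d$. For $2\sqrt d\le m\le d$ it is optimal up to a factor $\sqrt{\log(eN/m)}$, a gap that we do not close. Our patterns are not explicit.

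The proofs rest on two facts. The large entries of a null vector have a short description, so they cannot correlate much with $\beta$. Also, the complex modulus is curved, so moving in a direction not aligned with $\pm\beta$ has a second-order cost.

## 2. BACKGROUND AND NOTATION

Logarithms are natural, and $C,c>0$ are absolute constants that may change between lines. We write $\langle u,v\rangle=\sum_i\bar u_iv_i$, and $x_T$ is the restriction of $x$ to $T$. A *dictionary* has columns $\varphi_i$ of unit $\ell_2$ norm, and its *coherence* is $\mu=\max_{i\ne k}|\langle\varphi_i,\varphi_k\rangle|$.

**Definition 2.1.** *A* pattern *is a vector $\beta$ with $|\beta_i|=1$ for all $i$. The set $\Sigma_m(\beta)$ consists of the vectors $x$ with at most $m$ nonzero entries and $x_i=\beta_i|x_i|$ for all $i$. For an index set $T$, let*

$$W_T(z)=\sum_{i\in T}\operatorname{Re}(\bar\beta_iz_i)-\|z_{T^c}\|_1 .$$

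If $x\in\Sigma_m(\beta)$ has support $T$, then $W_T(z)$ is the initial rate at which $\|x-tz\|_1$ decreases.

## 3. PREVIOUS WORK

The closest results are the two theorems of [5], which strengthen those of [4].

**Theorem 3.1 (Li, Oymak, Hassibi).** *Fix a pattern $\beta$, and let $N\ge32$, $m\ge2$, $s\ge1$. Suppose $\sqrt{\mu^2ms\log N}+\frac mN\|\Phi\|_2^2\le c$. For a uniformly random $m$-set $T$, with probability at least $1-N^{-s}$, (P1) recovers the vectors in $\Sigma_m(\beta)$ with support $T$.*

Theorem 6.1 covers all supports at once and needs no bound on $\|\Phi\|_2$. In exchange, the pattern is random and recovery is approximate.

**Theorem 3.2 (Li, Oymak, Hassibi).** *Let $\Phi$ be a pair of orthonormal bases, $d\ge80$ and $s\ge1$. On the first basis, take a fixed support of size $m_1\ge2$ with i.i.d. uniform phases. On the second, take an independent, uniformly random support of size $m_2\ge2$ with fixed phases. If $\mu^2(m_1+m_2)s\log d\le c$, then (P1) succeeds with probability at least $1-d^{-s}$.*

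Here, as in [6], the arbitrary support is fixed before its phases are drawn. Theorem 6.2 removes this restriction for vectors with no component in the second basis. The usual least-squares dual vector cannot do so. For example, any sign pattern agrees with a given Walsh function, or with its negative, on at least half the coordinates. On $m$ such coordinates, that dual vector has correlation $m/\sqrt d$ with the Walsh function.

More recently, Chen et al. [7] obtained linear sparsity for all phases on a *random* support, for randomly subsampled bounded unitary matrices. Burstein, Iosevich and Krause [8] obtained sparsity of order $N/(\log N\log\log N)$ on all supports, from a *random* proportion of the rows of a bounded orthonormal system. In our setting neither the matrix nor the support is random. The dictionary may have null vectors with $O(1/\mu)$ nonzero entries, so restricted isometry is unavailable.

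## 4. CONCENTRATION INEQUALITIES

In this section $A\in\mathbb C^{N\times N}$ has entries of modulus at most $1$, and $\mathcal B$ is the unit $\ell_1$ ball of $\mathbb C^N$. Fix $s\ge1$ and integers $h\ge0$ and $M$ with $4^h\le N$ and $1\le M\le N$. Put

$$L=16+\log(N/4^h),\qquad \tau_j=2^{-j},\qquad g_j=2^{\max(h-j,0)/4}.$$

Fix any $\ell\ge5s+\log(NL/M)$, and let $\nu=Ne^{-\ell}\le M/L$. We will use

$$\tau_j=\tau_hg_j^4\ \ (j\le h),\qquad \sum_{j\le h}g_j^{-1}\le C,\qquad 16+\log(N/4^j)\le Lg_j\ \ (j\ge0).\tag{1}$$

Finally, let $p=L/(L-1)$ and $R(v)=LN^{2/L}\|v\|_p^2$.

**Lemma 4.1.** *Let $\eta>0$, and let $f$ be the sum of $R(\cdot-y)/\eta$ and a convex function. If $v^*$ minimizes $f$ on a convex set $D$, then*

$$f(v)\ge f(v^*)+\|v-v^*\|_1^2/(2\eta)\quad\text{for all }v\in D.$$

*Proof.* For $1<p\le2$, Ball, Carlen and Lieb [9] prove that

$$\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2.$$

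Since $L(p-1)\ge1$ and $\|\cdot\|_1\le N^{1/L}\|\cdot\|_p$, it follows that

$$f(v^*)\le f\Big(\frac{v+v^*}2\Big)\le\frac{f(v)+f(v^*)}2-\frac{\|v-v^*\|_1^2}{4\eta}.\qquad\square$$

We next describe $Aw$, for $w\in\mathcal B$, by a list of corrections to a prediction. Charging the corrections at many scales to one potential is the method of [8]. We choose the corrections at random and use the standard PAC-Bayesian change of measure, which lowers their price from $\log N$ to $\ell$. Recentering at coarse scales lowers the range of the potential from $\log N$ to $L$.

A *message* $\sigma_j$ is a sequence of $j$ blocks. If $k\le h$, block $k$ begins with a *center* $y^k\in Y_k$, where $Y_k$ consists of the points of $\mathcal B$ with real and imaginary parts in $4^{-k}\mathbb Z$. Every block then has a finite list of *hints* $(i,\omega,r)$ and a stop symbol. Here $i\in\{1,\dots,N\}$, $\omega^4=1$, and $r$ is a positive integer.

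The decoder keeps a set $D$, initially $\mathcal B$, and a center $y$, initially $y^0=0$. Its prediction is $b=Aq$, where $q$ minimizes $R(\cdot-y)$ on $D$. If $D$ is empty, then $b=0$. On reading a center, it updates $y$ and resets $D=\mathcal B$. On reading a hint in block $k$, it replaces $D$ by

$$\{v\in D:\ \operatorname{Re}\big(\bar\omega((Av)_i-b_i)\big)\ge r\tau_k/2\}.$$

Let $b^k$ be the prediction after block $k$, and let $b^0=0$.

**Lemma 4.2.** *Fix an integer $J\ge\max(h,1)$. To each $w\in\mathcal B$ one can assign a random message $\sigma_J$, with prefixes $\sigma_j$, so that the following hold with $a=Aw$.*

*(a) Always, $R(w-y^k)\le8Lg_k$ for $0\le k\le h$. For $0\le j\le J$, there are integers $r_i^j\ge0$ with*

$$|a_i-b_i^j|\le(1+r_i^j)\tau_j,\qquad \|r^j\|_2^2\le\nu g_j^{-5}.$$

*(b) Let $\beta$ be random, and let real functions $F_j$ satisfy $\mathbb E_\beta e^{F_j(\sigma,\beta)}\le1$ for every fixed message $\sigma$ with $j$ blocks. With probability at least $1-N^{-s}/2$ over $\beta$, every $w\in\mathcal B$ admits numbers $K_j\ge0$ such that $\mathbb E_\sigma F_j(\sigma_j,\beta)\le K_j$ for $1\le j\le J$, and*

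$$\tau_j^2K_j\le CL\ell g_j^2\ \ (j\le h),\qquad \sum_{j>h}\tau_j^2K_j\le CL\ell.\tag{2}$$

*Proof.* For $1\le k\le h$, obtain $y^k$ by rounding the real and imaginary parts of $w$ toward zero. For $0\le k\le h$ we have $\|w-y^k\|_1\le1$ and $\|w-y^k\|_\infty\le2\cdot4^{-k}$. Interpolation and $L\ge16$ give

$$R(w-y^k)\le L(2N4^{-k})^{2/L}\le8Lg_k.$$

In block $k$, given the current prediction $b$, put

$$r_i=\lfloor|a_i-b_i|/\tau_k\rfloor,\qquad Z=\sum_{i:\,r_i\ge1}e^{\ell g_kr_i^2}.$$

If $Z<N$, stop. Otherwise draw an index $i$ with $r_i\ge1$, with probability $e^{\ell g_kr_i^2}/Z$. Send $(i,\omega,r_i)$, where $\omega$ maximizes $\operatorname{Re}(\bar\omega(a_i-b_i))$, and repeat.

Each hint keeps $w$ in $D$ and moves $q$ by at least $r\tau_k/2$ in $\ell_1$. By Lemma 4.1, it raises $\min_DR(\cdot-y)$ by at least $r^2\tau_k^2/8$. This minimum lies between $0$ and $R(w-y)$. Hence the sum $G_k$ of $r^2\tau_k^2$ over the hints of block $k$ satisfies

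$$G_k\le64Lg_k\ \ (k\le h),\qquad\sum_{k>h}G_k\le64L.\tag{3}$$

In particular, every block ends. Let $r^k$ be the vector $(r_i)$ at that moment, and let $r^0=0$. Since $r^2\le e^{\ell g_k(r^2-1)}$ for $r\ge1$, we get $\|r^k\|_2^2\le Ne^{-\ell g_k}\le\nu g_k^{-5}$. This proves (a).

For (b), give weight $1/|Y_k|$ to a center, $2^{-r}/(8N)$ to a hint, and $1/2$ to a stop. Multiplying the weights defines a probability $P_j$ on messages with $j$ blocks. Let $Q_j$ be the law of the message assigned to $w$.

Each element of $Y_k$ is a sum of at most $t=2\cdot4^k$ vectors $4^{-k}\omega e_i$. By (1),

$$\log|Y_k|\le\log\binom{4N+t}{t}\le t\log(3eN/4^k)\le2Lg_k/\tau_k^2.$$

A hint contributes at most $\ell g_kr^2+\log(8\cdot2^r)\le2\ell g_kr^2$ to $\log(Q_j/P_j)$, and a stop contributes $\log2$. Therefore

$$\tau_j^2\log\frac{Q_j(\sigma_j)}{P_j(\sigma_j)}\le\sum_{k=1}^j4^{k-j}\big(\tau_k^2+2Lg_k\mathbf 1_{k\le h}+2\ell g_kG_k\big).$$

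For $k\le j\le h$ we have $g_k^2=2^{(j-k)/2}g_j^2$. So (3) and geometric summation show that the relative entropies $\mathrm{KL}(Q_j\|P_j)$ satisfy the bounds (2).

By Markov's inequality, with probability at least $1-N^{-s}/2$,

$$\sum_\sigma P_j(\sigma)e^{F_j(\sigma,\beta)}\le2^{j+1}N^s\quad\text{for all }1\le j\le J.$$

This event does not involve $w$. On it, Jensen's inequality gives

$$\mathbb E_\sigma F_j\le K_j:=\mathrm{KL}(Q_j\|P_j)+\log(2^{j+1}N^s).$$

By (1), the last term is at most $C\ell(Lg_j+j)$, so it also satisfies (2). □

The next inequality is the central one. Its proof uses the "follow the regularized leader" argument [10], with a quadratic offset as in [11].

**Lemma 4.3.** *Let $\beta$ be a pattern with independent mean-zero entries. With probability at least $1-N^{-s}/2$,*

$$W_T(a)\le C\sqrt{ML\ell}$$

*for all $a\in A\mathcal B$ with $\|a\|_1\le M\tau_h$ and all $T$ with $|T|\le M$.*

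*Proof.* If $\sqrt{L\ell/M}\ge\tau_h$, use $W_T(a)\le\|a\|_1$. Otherwise let $J>h$ be the least integer with $\lambda:=\tau_J\le\sqrt{L\ell/M}$. Then $\lambda\ge\frac12\sqrt{L\ell/M}\ge N^{-1/2}$, so $J-h\le L$. Write $a=Aw$ and take the message assigned to $w$. Lemma 4.2(a) gives

$$\sum_{j=0}^Jg_j^3\|r^j\|_2^2\le\nu(4+L)\le2M.\tag{4}$$

*Step 1: removing $T$.* For $1\le j\le J$, let

$$S_j=\{i:|b_i^j|>2\tau_j\}\setminus(S_1\cup\dots\cup S_{j-1}),\qquad S=\textstyle\bigcup_jS_j.$$

If $i\in S_j$, then $|b_i^{j-1}|\le4\tau_j$. Hence

$$|a_i|\le(6+2r_i^{j-1})\tau_j,\qquad\text{and}\qquad|a_i|>\tau_j\ \text{ if }r_i^j=0.\tag{5}$$

If $i\notin S$, then $|a_i|\le(3+r_i^J)\lambda$.

Put $\theta_i=1-\lambda/\tau_j$ on $S_j$ and $\theta_i=0$ off $S$. Let $\rho_i=(1-\theta_i)|a_i|$. The preceding bounds and (4) imply

$$\sum_{i\in T}\rho_i\le10\lambda M,\qquad\sum_i\rho_i\ge\lambda(|S|-2M).$$

Write $u_i=\operatorname{Re}(\bar\beta_ia_i)$. Since $0\le|a_i|+u_i\le2|a_i|$,

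$$\begin{aligned}W_T(a)&=\sum_{i\in T}(|a_i|+u_i)-\|a\|_1\\&\le\sum_i\theta_i(|a_i|+u_i)+2\sum_{i\in T}\rho_i-\|a\|_1\\&\le\sum_i\theta_iu_i-\lambda|S|+22\lambda M.\end{aligned}\tag{6}$$

*Step 2: replacing $a_i$ by a value independent of $\beta_i$.* Set

$$\lambda_j=\lambda g_j^3,\qquad\eta_j=\lambda_j/2,\qquad\alpha_j=\lambda_j/(144\tau_j^2).$$

As $\lambda_j\le\tau_j$, we have $\alpha_j\le1/(4\eta_j)$.

We build a convex function $f$ on $\mathcal B$, starting from $R/\eta_0$, whose minimum is zero. For $j=1,\dots,J$, first add $R(\cdot-y^j)/\eta_j$ if $j\le h$. This does not lower the minimum. Then visit the indices $i\in S_j$ in increasing order. At index $i$, let $v^*$ be the current minimizer, put $\gamma_i=(Av^*)_i$, and add the function

$$v\mapsto\alpha_j|(Av)_i|^2-\theta_i\operatorname{Re}(\bar\beta_i(Av)_i).$$

Define $X_i=\theta_i\operatorname{Re}(\bar\beta_i\gamma_i)-\alpha_j|\gamma_i|^2/2$. For $v\in\mathcal B$, let $\delta=|(Av)_i-\gamma_i|\le\|v-v^*\|_1$, so that $|(Av)_i|^2\ge|\gamma_i|^2/2-\delta^2$. By Lemma 4.1, the new value at $v$ minus the old minimum is at least

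$$\frac{\delta^2}{2\eta_j}-\alpha_j\delta^2-\delta-X_i\ge-\eta_j-X_i.$$

Sum these bounds and evaluate the final $f$ at $w$. This gives

$$\sum_i\theta_iu_i\le\sum_{k=0}^h\frac{8Lg_k}{\eta_k}+\sum_j\sum_{i\in S_j}\big(\alpha_j|a_i|^2+\eta_j+X_i\big).$$

The first sum on the right is at most $CL/\lambda$. By (5),

$$\alpha_j|a_i|^2+\eta_j\le\lambda_j\big(1+(r_i^{j-1})^2\big).$$

The terms containing $r_i^{j-1}$ total at most $2\lambda M$, by (4). For $j\le h$, (5) also gives

$$|S_j|\le\|a\|_1/\tau_j+\|r^j\|_2^2\le2Mg_j^{-4}.$$

Since $\lambda_j=\lambda$ for $j>h$, it follows that $\sum_j\lambda_j|S_j|\le\lambda|S|+C\lambda M$. The term $\lambda|S|$ cancels in (6), leaving

$$W_T(a)\le C(L/\lambda+\lambda M)+\sum_{i\in S}X_i.\tag{7}$$

*Step 3: averaging.* The quantity $F_j=\alpha_j\sum_{i\in S_j}X_i$ is determined by $\sigma_j$ and $\beta$, and it is defined for every message. Fix the message. Then $\gamma_i$ depends only on the phases at previously visited indices, and no index is visited twice. Conditionally on those phases, Hoeffding's lemma gives

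$$\mathbb E\,e^{\alpha_jX_i}\le e^{\alpha_j^2(\theta_i^2-1)|\gamma_i|^2/2}\le1.$$

Thus $\mathbb E_\beta e^{F_j}\le1$. On the event of Lemma 4.2(b),

$$\mathbb E_\sigma\sum_{i\in S}X_i\le\frac{144}\lambda\sum_j\frac{\tau_j^2K_j}{g_j^3}\le\frac{CL\ell}\lambda.$$

Average (7) over the message and substitute the value of $\lambda$. □

For complex phases, the same messages show that the large entries of $a$ cannot be aligned with $\pm\beta$.

**Lemma 4.4.** *Let the $\beta_i$ be i.i.d. uniform on the unit circle, and let $h\ge1$. With probability at least $1-N^{-s}/2$, every $a\in A\mathcal B$ satisfies*

$$\sum_{i:\,|a_i|\ge\tau_h}|\operatorname{Im}(\bar\beta_ia_i)|\ge\frac1{40}\sum_{i:\,|a_i|\ge5\tau_h}|a_i|-C\Big(\nu\tau_h+\frac{L\ell}{\tau_h}\Big).$$

*Proof.* Take $J=h$ in Lemma 4.2. Let $U_j=\{i:|b_i^j|\ge4\tau_j\}$, and let $V_j$ consist of the $i\in U_j$ with $|\operatorname{Im}(\bar\beta_ib_i^j)|\ge|b_i^j|/2$. For a fixed message, the elements of $U_j$ belong to $V_j$ independently with probability $2/3$. Since $e^{1/2}(\frac13+\frac2{3e})<1$, Lemma 4.2(b) applies to $F_j=|U_j|/2-|V_j|$.

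Suppose $r_i^j=0$. Then $|a_i|\ge5\tau_j$ implies $i\in U_j$, and $i\in V_j$ implies $|\operatorname{Im}(\bar\beta_ia_i)|\ge\tau_j$. Averaging over the message gives

$$\#\{i:|\operatorname{Im}(\bar\beta_ia_i)|\ge\tau_j\}\ge\tfrac12\#\{i:|a_i|\ge5\tau_j\}-K_j-2\nu g_j^{-5}.$$

Multiply by $\tau_j$ and sum over $1\le j\le h$. On the left, index $i$ contributes at most $2|\operatorname{Im}(\bar\beta_ia_i)|$, and nothing if $|a_i|<\tau_h$. On the right, an index with $5\tau_h\le|a_i|\le1$ contributes at least $|a_i|/20$. By (1) and (2), the subtracted terms total at most $C(L\ell/\tau_h+\nu\tau_h)$. □

## 5. $\ell_1$-OPTIMALITY AND DUALITY

Two deterministic lemmas relate the error of (P1) to the position of null vectors relative to $\beta$.

**Lemma 5.1.** *Let $x\in\Sigma_m(\beta)$ have support $T\subseteq\Gamma$. Suppose $\|\hat x\|_1\le\|x\|_1$, and put $z=x-\hat x$. Then $W_\Gamma(z)\ge0$, $\|z_T\|_1\ge\|z\|_1/2$, and*

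$$\Big(\sum_{i\in\Gamma}|\operatorname{Im}(\bar\beta_iz_i)|\Big)^2\le2\|x\|_1W_\Gamma(z).$$

*Proof.* Let $\delta_i=|\hat x_i|-\operatorname{Re}(\bar\beta_i\hat x_i)\ge0$. Since $\bar\beta_i\hat x_i=|x_i|-\bar\beta_iz_i$,

$$\sum_{i\in\Gamma}\delta_i=\|\hat x\|_1-\|x\|_1+W_\Gamma(z)\le W_\Gamma(z).$$

This proves the first claim, and its case $\Gamma=T$ implies the second. For the third, note that $|\operatorname{Im}(\bar\beta_iz_i)|^2=|\operatorname{Im}(\bar\beta_i\hat x_i)|^2\le2|\hat x_i|\delta_i$ and apply Cauchy–Schwarz. □

By convex duality, every solution $\hat x$ of (P1) has a *dual vector* $\xi\perp\ker\Phi$ with $|\xi_i|\le1$ and $\hat x_i=\xi_i|\hat x_i|$ for all $i$.

**Lemma 5.2.** *Let $\Phi z=0$ and $x_i=\beta_i|z_i|$. Every solution $\hat x$ of (P1) with $y=\Phi x$ satisfies $\|\hat x-x\|_1\ge|\langle\beta,z\rangle|/2$.*

*Proof.* For a dual vector $\xi$ of $\hat x$,

$$|z_i|\,|\beta_i-\xi_i|=\big|x_i-\xi_i|x_i|\big|\le|x_i-\hat x_i|+\big||\hat x_i|-|x_i|\big|\le2|x_i-\hat x_i|.$$

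Sum over $i$ and use $\langle\beta,z\rangle=\langle\beta-\xi,z\rangle$. □

## 6. MAIN RESULTS

**Theorem 6.1.** *Let $\Phi\in\mathbb C^{d\times N}$ be a dictionary with coherence $\mu$ and $N\ge2d$. Let $1\le m\le N$ and $s\ge1$, and let the $\beta_i$ be i.i.d. uniform on the unit circle. With probability at least $1-N^{-s}$, for every $x\in\Sigma_m(\beta)$, every solution $\hat x$ of (P1) with $y=\Phi x$ satisfies*

$$\|\hat x-x\|_1\le C\mu\sqrt{sm}\,\log(eN/m)\,\|x\|_1.$$

*Proof.* Put $\varepsilon=\mu\sqrt{sm}\log(eN/m)$. Since $\|\hat x-x\|_1\le2\|x\|_1$, we may assume $\varepsilon\le c_0$ for a small constant $c_0$. The Welch bound gives $\mu^2\ge(N-d)/(d(N-1))\ge1/N$.

Let $A=(I-\Phi^*\Phi)/\mu$. A null vector satisfies $z=\mu Az$, and hence $\|z\|_\infty\le\mu\|z\|_1$. If $\mu m<1/2$, Lemma 5.1 therefore gives exact recovery. Otherwise choose $h\ge1$ and the other parameters so that

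$$20\mu m\le2^h<40\mu m,\qquad M=41m,\qquad\ell=C_1s\log(eN/m),$$

where $C_1\ge7$ is a constant. For small $c_0$, we have $4^h\le1600\varepsilon^2m\le N$ and $M\le41\varepsilon^2N\le N$. Moreover,

$$L\le16+2\log(N/m),\qquad\nu\le e^{-C_1}m.$$

The requirements of Section 4 hold. Assume the events of Lemmas 4.3 and 4.4.

Let $T=\operatorname{supp}(x)$ and suppose $z=x-\hat x\ne0$. The vector $a=z/(\mu\|z\|_1)$ lies in $A\mathcal B$, and $\|a\|_1=1/\mu\le40m\tau_h$. So the set

$$\Gamma=T\cup\{i:|a_i|\ge\tau_h\}$$

has at most $M$ elements.

By Lemma 5.1, $\|a_T\|_1\ge1/(2\mu)$. The entries of $a_T$ smaller than $5\tau_h$ contribute at most $5m\tau_h\le1/(4\mu)$. Lemma 4.4 now yields

$$\sum_{i\in\Gamma}|\operatorname{Im}(\bar\beta_iz_i)|\ge\Big(\frac1{160}-Ce^{-C_1}-CC_1\varepsilon^2\Big)\|z\|_1\ge\frac{\|z\|_1}{200},\tag{8}$$

if we first take $C_1$ large and then $c_0$ small. Lemma 4.3 gives $W_\Gamma(z)\le C\varepsilon\|z\|_1$. Substituting both bounds in Lemma 5.1, we obtain $\|z\|_1^2\le C\varepsilon\|x\|_1\|z\|_1$. □

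The program (P1) is not told the pattern. If $\beta$ is known and $\varepsilon\le c_0$, adding the constraints $\operatorname{Im}(\bar\beta_i\tilde x_i)=0$ makes recovery exact on the same event, because the left side of (8) vanishes.

**Theorem 6.2.** *Let $\Phi=[\Phi_1\ \Phi_2]$ be a pair of orthonormal bases of $\mathbb C^d$, $d\ge2$, with coherence $\mu$. Let $\beta\in\mathbb C^d$ be a pattern with independent mean-zero entries. Suppose $1\le m\le d$, $s\ge1$ and*

$$\mu^2ms\,\log d\,\log(ed/m)\le c.$$

*With probability at least $1-d^{-s}$, every $x=(v,0)$ with $v\in\Sigma_m(\beta)$ is the unique solution of (P1) with $y=\Phi x$.*

*Proof.* Apply Lemma 4.3 with $d$ in place of $N$ and

$$A=-\Phi_1^*\Phi_2/\mu,\qquad h=0,\qquad M=2m,\qquad\ell=7s\log(ed/m).$$

Since $\mu^2\ge1/d$, the hypothesis implies $M\le d$ and $L\le d/m$ for small $c$. So these parameters are allowed.

Suppose a nonzero null vector $z=(z',z'')$ satisfies $\|x-z\|_1\le\|x\|_1$. Then $z'=\mu Az''$, so $z''\ne0$ and $a=z'/(\mu\|z''\|_1)\in A\mathcal B$. Let $T=\operatorname{supp}(v)$. Lemma 5.1, with $\beta$ extended arbitrarily to the second basis, gives $W_T(z')\ge\|z''\|_1$. Equivalently, $W_T(a)\ge1/\mu$.

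In particular, $\|a\|_1\le2\|a_T\|_1\le M$. Lemma 4.3 then gives

$$1/\mu\le C\sqrt{ms\log d\,\log(ed/m)},$$

which contradicts the hypothesis. □

For $\mu=d^{-1/2}$ and fixed $s$, Theorem 6.2 allows $m$ of order $d/(\log d\log\log d)$. A support fixed in advance may have size of order $d/\log d$. The next theorem shows that this loss is real. Counting subspaces for such a purpose is an idea used in [12] for subsampled Hadamard matrices.

**Theorem 6.3.** *Let $d=2^n$ with $n$ even and sufficiently large. Let $\Phi=[I\ H]$, where $H_{uv}=d^{-1/2}(-1)^{u\cdot v}$ for $u,v\in\mathbb F_2^n$, so that $\mu=d^{-1/2}$.*

*(a) Let $\beta\in\mathbb C^{2d}$ have i.i.d. uniform phases. Let $\Delta_m$ be the supremum, over nonzero $x\in\Sigma_m(\beta)$, of the least relative $\ell_1$ error of a solution of (P1). Then*

$$\mathbb E\Delta_m\ge c\mu\sqrt{m\log(ed/m)}\quad\text{for }2\sqrt d\le m\le d,$$

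*and $\mathbb E\Delta_m\ge c\mu\sqrt m\log d$ for $m=2\sqrt d$.*

*(b) Let $\beta\in\mathbb C^d$ have i.i.d. uniform phases or uniform signs. With probability at least $1-C/\log d$, some $x=(v,0)$ with $v\in\Sigma_m(\beta)$ and $m\le Cd/(\log d\log\log d)$ is not a solution of (P1) with $y=\Phi x$.*

*Proof.* We use the Bernoulli minoration [13, Section 6.4]. If $t_1,\dots,t_K$ have entries in $[-1,1]$ and pairwise $\ell_2$ distances at least $\delta$, then for a uniform sign vector $\epsilon$,

$$\mathbb E\max_k\langle\epsilon,t_k\rangle\ge c\min(\delta\sqrt{\log K},\delta^2).$$

Consequently, a family $\mathcal G$ of sets with pairwise symmetric differences of size at least $t$ satisfies

$$\mathbb E\max_{G\in\mathcal G}\sum_{i\in G}\operatorname{Re}\beta_i\ge c\min\big(\sqrt{t\log|\mathcal G|},\,t\big).\tag{9}$$

For uniform phases, this follows by conditioning on the signs of $\operatorname{Re}\beta_i$ and applying Jensen's inequality.

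There are at least $2^{k(n-k)}$ subspaces of codimension $k$, and any two have symmetric difference of size at least $d/2^k$. For any $G\subseteq\mathbb F_2^n$, the vector $z_G=(\mathbf 1_G,-H\mathbf 1_G)$ is null.

(a) Suppose every $G\in\mathcal G$ has size $q\le m/2$, and $H\mathbf 1_G$ has at most $q$ nonzero entries. Then $z_G$ is $m$-sparse and $\|z_G\|_1\le2q$. By Lemma 5.2, $\Delta_m\ge\max_G\operatorname{Re}\langle\beta,z_G\rangle/(4q)$. Averaging first over the second half of $\beta$ gives

$$\mathbb E\Delta_m\ge\frac1{4q}\,\mathbb E\max_{G\in\mathcal G}\sum_{i\in G}\operatorname{Re}\beta_i.$$

For $m=2\sqrt d$, take all subspaces of dimension $n/2$. Then (9) gives $\mathbb E\Delta_m\ge cn\,d^{-1/4}$, as claimed.

For general $m$, let $q$ be the largest power of two not exceeding $m/2$. Put $t=d/q$, so that $2\le t\le q$. Fix a subspace $V$ of size $t$ and divide its $q$ cosets into $q/t$ groups of $t$. Let $\mathcal G$ consist of all unions of one coset from each group. Then $|G|=q$, and $H\mathbf 1_G$ is supported on $V^\perp$, which has size $q$. The maximum splits over the groups. Applying (9) in each gives $\mathbb E\Delta_m\ge c\sqrt{(\log t)/t}$. Since $2d/m\le t\le4d/m$, this proves (a).

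(b) For a small constant $c_1$, choose $k$ with $\frac12c_1n\log n<2^k\le c_1n\log n$, and put $m=d/2^k$. Let $Y$ be the maximum of $\sum_{i\in G}\operatorname{Re}\beta_i$ over subspaces $G$ of size $m$. For large $n$ we have $mk(n-k)\ge d/(2c_1)$. So (9) gives $\mathbb EY\ge2\sqrt d$ if $c_1$ is small enough.

Resampling one phase lowers $Y$ by at most $2$, and can do so only at an index of the maximizing set. The Efron–Stein inequality gives $\operatorname{Var}Y\le4m$. Hence

$$\mathbb P\{Y\le\sqrt d\}\le4m/d\le C/\log d.$$

Suppose $Y>\sqrt d$, and let $G$ attain the maximum. Let $v$ equal $\beta$ on $G$ and zero elsewhere. If $(v,0)$ solved (P1), its dual vector would equal $\beta$ on $G$ and be orthogonal to $z_G$. This would force $Y\le\|H\mathbf 1_G\|_1=\sqrt d$, a contradiction. □

Finally, no choice of real signs can replace the complex phases in Theorem 6.1.

**Proposition 6.4.** *If $\Phi$ has a nonzero real null vector with at most $m$ nonzero entries, then for every $\beta\in\{\pm1\}^N$, a solution of (P1) has relative $\ell_1$ error at least $1$ on some nonzero member of $\Sigma_m(\beta)$. For the dictionary of Theorem 6.3, this happens at $m=2\sqrt d$.*

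*Proof.* Let $z$ be the null vector. Let $x$ equal $z$ where $\beta_iz_i>0$ and zero elsewhere, and put $x'=x-z$. Both lie in $\Sigma_m(\beta)$, their supports are disjoint, and $\Phi x=\Phi x'$. If one of them is zero, (P1) returns zero for the other. Otherwise, any solution $\hat x$ satisfies

$$\|\hat x-x\|_1+\|\hat x-x'\|_1\ge\|x\|_1+\|x'\|_1,$$

so one of the two relative errors is at least $1$. For the last claim, take $z=z_G$ with $G$ a subspace of dimension $n/2$. □
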